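# Gradients Can Slow Down the Knowledge Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative-enabled knowledge gradient (d-KG) is Bayes-optimal for a single step, and from any posterior that step is worth at least as much as a step of the derivative-free knowledge gradient (KG). We show that this ordering can reverse over many steps. Our setting is a squared exponential prior on an interval, with known hyperparameters and with Gaussian noise on values and derivatives. Both policies start from a fixed design containing two distinct points, take one point per iteration, and maximize their acquisition functions exactly. We prove that after $N$ evaluations the Bayesian simple regret of d-KG is at least $N^{-1/2-o(1)}$, while that of KG is at most $N^{-1+o(1)}$. Thus free derivatives raise the budget needed for expected regret $\varepsilon$ from at most $\varepsilon^{-1-o(1)}$ to at least $\varepsilon^{-2+o(1)}$. This holds for every interval, every length scale and all positive noise levels.

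## 1 Introduction

Bayesian optimization places a Gaussian process (GP) prior on an expensive objective and selects evaluations by maximizing an acquisition function. The knowledge gradient [4] selects the evaluation that most improves the expected quality of the solution we would report immediately afterwards.

Wu, Poloczek, Wilson and Frazier [13] extend this rule to evaluations that also return noisy derivatives, and show how to compute it without discretizing the domain. They prove three properties of the resulting policy, d-KG: (1) its one-step value of information is at least that of KG; (2) it is one-step Bayes-optimal; and (3) it is consistent on finite domains. One would like to extend the first two properties to a whole run, at least up to a moderate factor. An optimal policy is certainly never harmed by derivatives, since it can ignore them.

In this paper we show that no such extension holds. The example uses the constant mean and squared exponential kernel adopted in [13], in one dimension, with known hyperparameters and noisy sequential observations. From any fixed initial design with two distinct points, the expected regret of d-KG exceeds that of KG by a factor of at least $N^{1/2-o(1)}$.

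The cause is the way each policy refines an interior minimizer. Both try to learn the slope there. With function values alone, the best way to learn one slope of an analytic function is to spread samples widely, so KG learns about the whole objective as a by-product. With derivatives, the best way is to sample at the minimizer. d-KG does this so efficiently that only about $\sqrt N$ observations' worth of information is left for deciding whether it has found the right minimum.

Sect. 2 reviews related work. Sect. 3 defines the policies and states the results, and Sect. 4 discusses their scope. Complete proofs are in the supplementary material.

## 2 Related Work

The closest work is Wu et al. [13], whose results concern one step or the limit of infinitely many steps. Bect et al. [1] prove consistency of KG for GPs with continuous paths on compact domains. Neither paper gives a rate. Shekhar and Javidi [8] show that gradients improve regret bounds for an algorithm designed to use them. Our lower bound concerns the particular policy d-KG and is compatible with theirs.

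For finitely many alternatives, Wang and Powell [12] and Li and Gao [6] give finite-time analyses of KG, and Yang et al. [14] show that it is not asymptotically optimal. Ryzhov [7] shows that expected improvement undersamples inferior alternatives. Frazier and Powell [3] study paradoxes caused by the non-concavity of the value of information. That non-concavity also explains why d-KG overlooks a rival minimum here. Our setting differs in three ways: (i) the domain is continuous; (ii) the prior is analytic, so every sample carries information about distant points; and (iii) we compare one rule under two observation models.

We borrow several ideas. The test function that limits information about a slope is a dual certificate in the sense of Elfving's theory of optimal design [2]. The bound on accumulated variance is the information-gain argument of Srinivas et al. [9]. Measuring the spread of a design by norms of monic polynomials comes from the theory of orthogonal polynomials [10]. A similar $\sqrt N$ dispersion around an estimated optimum appears in dynamic pricing [5].

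## 3 Knowledge Gradient with and without Derivatives

Sect. 3.1 describes the two observation models, Sect. 3.2 the policies, and Sect. 3.3 our results.

### 3.1 Derivative Information

We minimize $f$ over $\mathbb A=[0,\ell]$. The prior is a GP with constant mean and squared exponential kernel. Values and derivatives are observed with independent Gaussian noise of constant positive variances. All these parameters are known. After shifting and rescaling, the mean is zero, the kernel is
$$K(x,x')=\alpha^2e^{-(x-x')^2/2},$$
the value noise has variance $\sigma^2$, and the derivative noise has variance $1$.

An evaluation at $z$ returns $L_zf$ plus standard normal noise, where
$$L_zh=h(z)/\sigma\quad\text{for KG},\qquad L_zh=\big(h(z)/\sigma,\ h'(z)\big)\quad\text{for d-KG}.$$
Let $\mathcal F_n$ be the history after evaluations at $z_1,\dots,z_n$, and let $\mu_n$ be the posterior mean. A subscript $n$ on $\mathbb E$, $\mathrm{Var}$, $\mathrm{Cov}$ or $\mathrm{sd}$ denotes conditioning on $\mathcal F_n$. With $\Sigma_{n,z}=\mathrm{Cov}_n(L_zf)$, a further evaluation at $z$ gives
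$$\mu_{n+1}=\mu_n+g_{n,z}\cdot W,\qquad g_{n,z}(x)=(I+\Sigma_{n,z})^{-1/2}\,\mathrm{Cov}_n(L_zf,f(x)),$$
where $W$ is standard normal and independent of $\mathcal F_n$.

### 3.2 The KG and d-KG Acquisition Functions

In either model the value of information of $z$ is
$$V_n(z)=\min_{\mathbb A}\mu_n-\mathbb E_n\min_{\mathbb A}\,(\mu_n+g_{n,z}\cdot W).$$
Both policies first evaluate a fixed design $z_1,\dots,z_{n_0}$ that contains at least two distinct points and does not depend on the budget. They then take $z_{n+1}\in\arg\max_{\mathbb A}V_n$, and they recommend $a_n\in\arg\min_{\mathbb A}\mu_n$. Ties are broken by any measurable rule. In one dimension, retaining one directional derivative as in Algorithm 1 of [13] retains the whole gradient, so that algorithm coincides with d-KG.

The Bayesian simple regret is
$$\mathrm{Reg}_N=\mathbb E\big[f(a_N)-\min_{\mathbb A}f\big],$$
with the expectation over the prior and the noise. This is the criterion for which both policies are one-step optimal.

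### 3.3 Theoretical Analysis

All statements are in the setting of Sects. 3.1 and 3.2. The $o(1)$ terms may depend on $\ell,\alpha,\sigma$ and the initial design. We first bound the regret of the derivative-free baseline.

**Proposition 1.** $\mathrm{Reg}_N(\text{KG})\le N^{-1+o(1)}$ as $N\to\infty$.

Our main result is that derivatives cut this exponent at least in half.

**Theorem 1.** $\mathrm{Reg}_N(\text{d-KG})\ge N^{-1/2-o(1)}$ as $N\to\infty$. Consequently,
$$\frac{\mathrm{Reg}_N(\text{d-KG})}{\mathrm{Reg}_N(\text{KG})}\ \ge\ N^{1/2-o(1)}.$$

KG remains a feasible policy when derivatives are available. Hence d-KG is also worse than the Bayes-optimal $N$-step policy by at least this factor.

## 4 Discussion

A more informative observation increases the value of every individual step, but it also changes which step the policy prefers. Here it allows the policy to refine its incumbent without examining the rest of the domain.

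The loss in Theorem 1 comes from near ties. With probability roughly $N^{-1/4}$, two local minima differ by roughly $N^{-1/4}$ and d-KG reports the wrong one. The theorem is asymptotic and concerns expected regret, so it does not conflict with the good performance reported in [13] on fixed benchmarks with small budgets.

We have not proved a matching upper bound for d-KG. Higher dimensions, batches and estimated hyperparameters also remain open.

---

# Supplementary Material

## A Properties Shared by KG and d-KG

Fix $\delta\in(0,1/100)$ and let $N$ be large. Constants $c,C>0$ depend only on the model and $\delta$. We write $A\lesssim B$ if $A\le N^{o(1)}B$ with a deterministic factor. "With high probability" (w.h.p.) means outside an event whose probability is smaller than every power of $N$. Supremum norms are over $\mathbb A$. We write $h[x,y]=(h(x)-h(y))/(x-y)$, with $h[x,x]=h'(x)$.

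Let $\omega(x)=e^{-x^2/2}$. The reproducing kernel Hilbert space $\mathcal H$ of $K$ on $\mathbb R$ is translation invariant and has orthonormal basis $\alpha\,\omega(x)x^j/\sqrt{j!}$, $j\ge0$ [11]. Its norm is $\|\cdot\|$. Put
$$\langle g,h\rangle_n=\langle g,h\rangle+\sum_{i\le n}L_{z_i}g\cdot L_{z_i}h .$$
We identify a linear functional $\varphi$ with the random variable $\varphi(f)$, and set $h_\varphi(x)=\mathrm{Cov}_n(\varphi,f(x))$. The GP regression formulas say that
$$\langle h_\varphi,h\rangle_n=\varphi(h),\qquad \mathrm{sd}_n\varphi=\|h_\varphi\|_n=\sup_{\|h\|_n\le1}\varphi(h).\tag{A.1}$$

*Step $n$* is the choice of $z_{n+1}$. Write $g_n=g_{n,z_{n+1}}$, $V_n^*=V_n(z_{n+1})$ and $e_n=\operatorname{tr}\Sigma_{n,z_{n+1}}$. This step lowers the variance of $\varphi$ by $|\varphi(g_n)|^2$, and Cauchy–Schwarz gives
$$|\varphi(g_n)|\le\sqrt{e_n}\;\mathrm{sd}_n\varphi.\tag{A.2}$$

Let $\Pi_j$ truncate the basis expansion at degree $j$. Then
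$$\|h-\Pi_jh\|_{C^1(\mathbb A)}\le C^{j+1}(j!)^{-1/2}\|h\|.\tag{A.3}$$
Choose $D=O(\log N/\log\log N)$ so that this factor is at most $N^{-10}$ for $j\ge D$, and put $\Pi=\Pi_D$. Every constant raised to the power $D$ is $\lesssim1$. Also $\|q\,\Pi h\|\lesssim\|\Pi h\|$ for polynomials $q$ of bounded degree and coefficients.

**Lemma 1.** *For either policy and $1\le n\le N$, the following hold.*

(a) $\sum_{i<N}e_i\le C\log^2N$.

(b) *For fixed $0\le i<j$, all $h\in\mathcal H$ and all constants $c_0$,* $\ \|h^{(j)}\|_\infty\lesssim\|(h-c_0)^{(i)}\|_\infty+N^{-10}\|h\|$.

(c) *For $\varphi=f[x,y]$, we have $c/n\le\mathrm{Var}_n\varphi\lesssim\|h_\varphi\|_\infty$ and $\mathrm{sd}_nf(x)\lesssim\mathrm{sd}_n\varphi$.*

(d) *W.h.p., for all $1\le m\le n\le N$ and all $\varphi=f[x,y]$, both $|\varphi(\mu_n-\mu_m)|$ and $|\varphi(f-\mu_m)|$ are $\lesssim\mathrm{sd}_m\varphi$.*

*Proof.* (a) The $e_i$ are bounded, so their sum is at most a constant times
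$$\sum_i\log\det(I+\Sigma_{i,z_{i+1}})=\log\det\Big(I+\sum_iL_{z_i}^*L_{z_i}\Big).$$
Hadamard's inequality in the basis above bounds this by $\sum_j\log(1+NC^{j+1}/j!)=O(\log^2N)$.

(b) For $k>j$ and $0<\epsilon\le1$, the standard interpolation inequality gives
$$\|h^{(j)}\|_\infty\le C_k\big(\epsilon^{i-j}\|(h-c_0)^{(i)}\|_\infty+\epsilon^{k-j}\|h^{(k)}\|_\infty\big),$$
and $\|h^{(k)}\|_\infty\le C_k\|h\|$. Take $\epsilon$ to be an arbitrarily small negative power of $N$, and then $k$ large.

(c) Fix $h_1\in\mathcal H$ with $h_1'\ge1$ on $\mathbb A$, for example a multiple of $K(\cdot,\ell+1)$. Since $\|h_1\|_n^2\le Cn$, (A.1) gives the lower bound. Next, $\mathrm{Var}_n\varphi=h_\varphi[x,y]\le\|h_\varphi'\|_\infty$. Apply (b), and absorb its additive term using the lower bound. Finally, if $\|h\|_n\le1$, then $\tilde h=(\cdot-y)\Pi h$ has $\|\tilde h\|_n\lesssim1$ and $\tilde h[x,y]=h(x)+O(N^{-10})$. Apply (A.1) again.

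(d) Given $\mathcal F_m$, the variable $\varphi(f-\mu_m)$ is Gaussian. Its conditional expectation $\varphi(\mu_n-\mu_m)$ is sub-Gaussian with the same variance parameter. Take a union bound over $m,n$ and a grid of mesh $N^{-10}$ in $(x,y)$. W.h.p. all quantities are Lipschitz in $(x,y)$ with constants $\lesssim1$, so the lower bound in (c) absorbs the grid error. ∎

We next show that every step is nearly the best step for comparing the incumbent $a_n$ with one other point. Define
$$\Delta_n(x)=\mu_n(x)-\mu_n(a_n),\qquad r_n(x)=\max_z|g_{n,z}(x)-g_{n,z}(a_n)|,$$
and let $\psi(r,\Delta)=\mathbb E(r\xi-\Delta)_+$ for standard normal $\xi$. Since $\Sigma_{n,z}$ is bounded,
$$\mathrm{Var}_n\big(f(x)-f(a_n)\big)\le2\|h_{f(x)-f(a_n)}\|_\infty\le Cr_n(x).\tag{A.4}$$

**Lemma 2.** *At every step $n_0\le n<N$ there is a point $x_n\ne a_n$ such that, for all $x$,*
$$\psi(r_n(x),\Delta_n(x))\le V_n^*\le\psi(C_0r_n(x_n),\Delta_n(x_n)),\tag{A.5}$$
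*where $C_0$ is a constant. Moreover,*
$$r_n(x_n)\le C_0|g_n(x_n)-g_n(a_n)|\lesssim e_n|x_n-a_n|,\qquad\mathrm{Var}_nf[x_n,a_n]\lesssim e_n,\qquad V_n^*\lesssim e_n.\tag{A.6}$$
*If $S_n=\Delta_n(x_n)/|x_n-a_n|$ is positive, then for all $x$,*
$$r_n(x)\lesssim e_n\big(1+\Delta_n(x)/S_n\big).\tag{A.7}$$

*Proof.* We have
$$V_n(z)=\mathbb E_n\max_x\big[(g_{n,z}(a_n)-g_{n,z}(x))\cdot W-\Delta_n(x)\big].$$
Keeping only the points $x$ and $a_n$ gives the left side of (A.5). In particular $V_n^*>0$.

Let $\gamma(x)=|g_n(x)-g_n(a_n)|$, and let $x_n$ maximize $\psi(2\gamma(x),\Delta_n(x))$, with maximum $M$. For every $w\ge0$,
$$M\ge\mathbb P(2\xi\ge w)\,\max_x\,[\gamma(x)w-\Delta_n(x)].$$
The function $1/\mathbb P(2\xi\ge w)\le C(1+w)e^{w^2/8}$ is integrable against the law of $|W|$. Hence
$$V_n^*\le CM\le\psi(C_0\gamma(x_n),\Delta_n(x_n)).$$
This proves (A.5) and $x_n\ne a_n$. Since $\psi$ is strictly increasing in $r$, it also gives $r_n(x_n)\le C_0\gamma(x_n)$.

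For $\varphi=f[x_n,a_n]$, Lemma 1(c), (A.4) and (A.2) now give
$$\mathrm{Var}_n\varphi\lesssim\gamma(x_n)/|x_n-a_n|\le\sqrt{e_n}\,\mathrm{sd}_n\varphi .$$
This yields (A.6). Finally, $\psi$ is homogeneous of degree one and decreasing in $\Delta$. So (A.5) forces $r_n(x)\le C_0r_n(x_n)\max\{1,\Delta_n(x)/\Delta_n(x_n)\}$, which gives (A.7). ∎

Call a step $n\in[N/2,N)$ *quiet* if $e_n\le N^{-1}\log^3N$. Call it *tied* if it is quiet and
$$|x_n-a_n|>N^{-\delta},\qquad\Delta_n(x_n)\le t_N:=N^{-1/2-13\delta}.$$
The next lemma says that ties do not persist. Its proof is a discrete form of Tanaka's local-time argument.

**Lemma 3.** *W.h.p. some quiet step is not tied.*

*Proof.* By Lemma 1(a), at least $N/4$ steps are quiet. We show that, given the history at any stopping time, the expected number of later tied steps is at most $N^{1-\delta}$. Iterating Markov's inequality then bounds the probability of $N/4$ tied steps by $Ce^{-cN^\delta}$.

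Split the remaining steps into $O(\log^2N)$ epochs, ending each as soon as its $e_i$ sum to more than $1$. Consider an epoch $[m,m')$. Since $\|h\|_{n+1}^2\le(1+e_n)\|h\|_n^2$, variances at time $m$ are at most $3$ times those at any $n\in[m,m')$. By (A.6) and Lemma 1(c), at a tied step both $x_n$ and $a_n$ lie in
$$Y=\{x:\mathrm{sd}_mf(x)\le N^{-1/2+\delta/2}\}.$$

We cover $Y$ by a few cells. Up to an error $N^{-10}$ in the norm $\mathrm{sd}_m$, the curve $x\mapsto f(x)$ equals $x\mapsto\Pi f(x)$. The latter has $D+1$ orthonormal coordinates, each $\omega$ times a polynomial of degree at most $D$. So $\mathbb A$ splits into $O(D^2)$ intervals on which all coordinates are monotone. On each, the length of the curve between the first and last points of $Y$ is $\lesssim N^{-1/2+\delta/2}$. Therefore $Y$ is covered by $\lesssim N^{3.5\delta}$ closed intervals, the *cells*, which meet $Y$ and have $\mathrm{sd}_m$-diameter at most $N^{-1/2-3\delta}$. The Gaussian maximal inequality on a fine grid gives, for each cell $P$,
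$$\mathbb E_m\sup_P|f-\mu_m|\lesssim N^{-1/2+\delta/2}.\tag{A.8}$$

Let $y_n^P$ minimize $\mu_n$ on $P$. Then
$$\min_P\mu_{n+1}=\min_P\mu_n+g_n(y_n^P)\cdot W-d_n^P,\qquad d_n^P\ge0 .$$
For cells $P,Q$ put $Z_n=\min_P\mu_n-\min_Q\mu_n$. By optional stopping, Jensen's inequality and (A.8), each of $\mathbb E_m\sum d_n^P$, $\mathbb E_m\sum d_n^Q$ and $\mathbb E_m|Z_{m'}-Z_m|$ is $\lesssim N^{-1/2+\delta/2}$.

At a tied step with $a_n\in P$ and $x_n\in Q$, we have $|Z_n|\le t_N$. By (A.6), (A.4) and Lemma 1(c), also $|g_n(x_n)-g_n(a_n)|\ge cN^{-1-2\delta}$. By (A.2), $g_n$ varies by $\lesssim N^{-1-3\delta}$ within a cell. Hence $|g_n(y_n^P)-g_n(y_n^Q)|\ge cN^{-1-2\delta}$.

Let $F$ be even and convex with $F''=\mathbf 1_{[-2t_N,2t_N]}$, so $|F'|\le2t_N$. The quantity
$$\mathbb E_n\big[F(Z_{n+1})-F(Z_n)+2t_N(d_n^P+d_n^Q)\big]$$
is always nonnegative, and is at least $cN^{-2-4\delta}$ at the tied steps just described. Summing over the epoch, their expected number is $\lesssim t_NN^{3/2+4.5\delta}$. Summing over pairs of cells and over epochs gives $\lesssim t_NN^{3/2+11.5\delta}=N^{1-1.5\delta}$. ∎

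## B Proof of Proposition 1

In this section only values are observed. We first show that KG cannot work on a slope without learning the whole function.

**Lemma 4.** *If step $n$ of KG is quiet and $|x_n-a_n|\le N^{-\delta}$, then $\sup_x\mathrm{Var}_nf'(x)\lesssim N^{-1+\delta}$.*

*Proof.* Let $\varphi=f[x_n,a_n]$, $\mathcal I=1/\mathrm{Var}_n\varphi$ and $u=\mathcal Ih_\varphi$. By (A.1), (A.4), (A.6) and Lemma 1(c),
$$N\lesssim\mathcal I\le CN,\qquad\|u\|\le C\sqrt N,\qquad\|u\|_\infty\lesssim1,\qquad\langle u,h\rangle_n=\mathcal I\varphi(h).\tag{B.1}$$
We apply the last identity to three functions $h$.

First take $h=(\cdot-a_n)\omega$, for which $\varphi(h)\ge c$. This gives $\sum_i|u(z_i)||z_i-a_n|\gtrsim N$. Both factors are $\lesssim1$, so both are $\gtrsim1$ for $\gtrsim N$ indices. For those indices $|z_i-x_n|\gtrsim1$ too, because $|x_n-a_n|\le N^{-\delta}$. With $q(x)=(x-x_n)(x-a_n)$, we obtain $\sum_iq(z_i)^2u(z_i)^2\gtrsim N$.

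Next take $h=q^2\Pi u$, for which $\varphi(h)=0$, and put $\bar u=\Pi_{D+4}u$. Then
$$N\lesssim\sigma^{-2}\sum_iq(z_i)^2u(z_i)\,\Pi u(z_i)=-\langle\bar u,q^2\Pi u\rangle\lesssim\|\bar u\|^2.$$

For the third choice, let $M$ be the largest integer with $(M+1)!\le N^{1-\delta}$. Let $p$ be any monic polynomial of degree $j\le M$ with all zeros in $\mathbb A$. Write $\bar u=\omega U$, and divide to get $U=qpQ+R$ with $\deg R\le j+1$. The polynomial $U$ has degree at most $D+4$ and $\|U\|_\infty\lesssim1$. So all its Taylor coefficients at points of $\mathbb A$, and hence all its divided differences there, are at most $C^D\|U\|_\infty\lesssim1$. Newton's interpolation formula at the zeros of $qp$ gives
$$\|Q\|_\infty\lesssim1,\qquad\|\omega R\|\lesssim\sqrt{(M+1)!}.$$
Since $\varphi(\omega qpQ)=0$, (B.1) yields
$$N\lesssim\|\bar u\|^2=\langle u,\omega qpQ\rangle+\langle u,\omega R\rangle\lesssim\sum_i|p(z_i)|+N^{1-\delta/2}.$$
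Therefore $\sum_ip(z_i)^2\gtrsim N$, uniformly over such $p$.

In particular, the design has more than $M$ distinct points. Its monic orthogonal polynomials of degree $j\le M$ have their zeros in $\mathbb A$, so they satisfy this bound and have supremum at most $\ell^j\lesssim1$. Expanding in them shows that every polynomial $P$ of degree at most $M$ satisfies
$$\|P\|_\infty^2\lesssim N^{-1}\sum_iP(z_i)^2.$$

Now let $\|h\|_n\le1$. By (A.3), $\|h-\Pi_Mh\|_\infty^2\lesssim N^{-1+\delta}$. The last display, applied to $P=\Pi_Mh/\omega$, gives $\|h\|_\infty^2\lesssim N^{-1+\delta}$. Lemma 1(b) and (A.1) complete the proof. ∎

*Proof of Proposition 1.* Let $n$ be the first quiet step that is not tied, or $N$ if there is none. This is a stopping time, and $\min\mu_i$ is a supermartingale. Hence $\mathrm{Reg}_N\le\mathbb E\mathcal R$, where $\mathcal R=f(a_n)-f(x^*)$ and $x^*$ minimizes $f$. By Cauchy–Schwarz we may discard the exceptional events of Lemmas 1(d) and 3.

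Put $d=|x^*-a_n|$ and $\varphi=f[x^*,a_n]$. Lemma 1(d) gives
$$\mathcal R+\Delta_n(x^*)\lesssim d\;\mathrm{sd}_n\varphi,\tag{B.2}$$
where the posterior standard deviation is evaluated at the realized pair of points. If $d\le N^{-2}$, then $\mathcal R\lesssim N^{-2}$. Otherwise we claim that $\mathrm{sd}_n\varphi\lesssim N^{-1/2+13\delta}$.

When $|x_n-a_n|\le N^{-\delta}$, this follows from Lemma 4. In the other case $\Delta_n(x_n)>t_N$, so (A.6) gives
$$\lambda:=\frac{\Delta_n(x_n)}{C_0r_n(x_n)}\gtrsim N^{1/2-13\delta},$$
and (A.5) gives $V_n^*\le e^{-\lambda^2/2}$. Since $\psi(r,\lambda r/2)\ge cre^{-\lambda^2/4}$, (A.5) implies $r_n(x)\le N^{-20}+2\Delta_n(x)/\lambda$ for all $x$. Lemma 1(c), (A.4) and (B.2) then give
$$\mathrm{Var}_n\varphi\lesssim r_n(x^*)/d\lesssim N^{-18}+\mathrm{sd}_n\varphi/\lambda,$$
which proves the claim. Thus $\mathcal R\le\theta d$ with $\theta=N^{-1/2+14\delta}$.

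Let $F(s)=\min_{\mathbb A}(f+sh_1)$, where $h_1'\ge1$ as in Lemma 1. Bound one of $F(\pm2\theta)$ by evaluating at $x^*$ and the other by evaluating at $a_n$, using the better assignment. This gives
$$2F(0)-F(2\theta)-F(-2\theta)\ge2\theta d-\mathcal R\ge\mathcal R.$$
The left side is nonnegative on every outcome, since $F$ is concave. By the Cameron–Martin formula, $\mathbb EF(s)$ is smooth in $s$, so the left side has expectation $O(\theta^2)$. Hence $\mathrm{Reg}_N\le CN^{-1+28\delta}$, and $\delta$ is arbitrary. ∎

## C Proof of Theorem 1

In this section the policy is d-KG. We work near a function that has a tie between the endpoint $0$ and an interior minimum.

### C.1 Reaching a Near Tie

Label the initial design so that $z_1\ne z_2$. The mean $\mu_{n_0}$ is a nondegenerate Gaussian vector in a finite-dimensional space containing all functions
$$\omega(x)\big[(c_1+c_2x)e^{z_1x}+(c_3+c_4x)e^{z_2x}\big].$$
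By Rolle's theorem, a nonzero function of this form has at most three real zeros, counted with multiplicity. Choose one, $m^\circ$, with a zero at $0$ and a double zero at $\ell/2$. These are then its exact multiplicities and its only zeros, and we choose its sign so that $m^\circ\ge0$ on $\mathbb A$. The same space contains $h^\circ(x)=x\omega(x)e^{z_1x}$, which is at least $cx$ on $\mathbb A$.

Let $J$ be a closed interval centered at $\ell/2$, of length at most $\ell/8$, on which $(m^\circ)''>0$. Put $[\![m]\!]=\max_{1\le j\le3}\|m^{(j)}\|_\infty$. There are $\epsilon_0,\kappa_0>0$ such that $[\![m-m^\circ]\!]\le2\epsilon_0$ implies:

- $m''\ge\kappa_0$ on $J$, and the minimizer of $m$ over $J$ lies in the middle half of $J$;
- $m(x)-m(0)\ge cx$ for $x\notin J$.

Call $m$ *regular* if $[\![m-m^\circ]\!]\le\epsilon_0$. Define the gap $\Gamma(m)=m(0)-\min_Jm$.

**Lemma 5.** *Let $k=\lceil(\log N)^{1.15}\rceil$. There is an event $\Omega\in\mathcal F_k$ such that:*

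(a) *on $\Omega$ we have $\sup_x\mathrm{Var}_kf'(x)=o(1)$, and w.h.p. $f$ and all $\mu_n$ with $k\le n\le N$ are regular;*

(b) $\mathbb P(\Omega,\ |\Gamma(f)|\le s)\gtrsim s$ *for $N^{-1}\le s\le N^{-1/5}$.*

*Proof.* Let $\eta=(\log N)^{-0.1}$ and $\mathcal T=\{m:[\![m-m^\circ-\eta h^\circ]\!]\le c_*\eta\}$. Take $c_*$ small enough that $m(x)-m(0)\ge c_*\eta x$ for $m\in\mathcal T$. Let $\Omega$ be the event that $\mu_n\in\mathcal T$ for $n_0\le n\le k$.

Suppose $\mu_n\in\mathcal T$ for $n_0\le n\le j$. Apply Lemmas 1 and 2 with horizon $j$. Some $n\in[j/2,j)$ has $e_n\le Cj^{-1}\log^2j$, and there $a_n=0$ and $S_n\ge c_*\eta$. By (A.7) and (A.4), $\mathrm{Var}_j(f(x)-f(0))\le j^{-1+o(1)}/\eta$ for all $x$. Lemma 1(b) transfers this bound to the first four derivatives. The Sobolev inequality then gives
$$\mathbb E_j[\![f-\mu_j]\!]^2\le j^{-1+o(1)}/\eta.\tag{C.1}$$

To bound $\mathbb P(\Omega)$ from below, take $j=\lceil\eta^{-4}\rceil$. With probability at least $c\eta^{2n_0}$, the mean $\mu_{n_0}$ lies within $c_*\eta/4$ of the center of $\mathcal T$. With conditional probability at least $(c\eta/j)^{2j}$, all innovations $W$ up to time $j$ are so small that the mean moves by at most a further $c_*\eta/4$. The right side of (C.1) is then $o(\eta^2)$. By Doob's inequality the mean stays in $\mathcal T$ afterwards with probability at least $1/2$. Hence $\mathbb P(\Omega)\ge N^{-o(1)}$.

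On $\Omega$, (C.1) gives $\mathbb E_k[\![f-\mu_k]\!]^2\le(\log N)^{-1.04}$. By Gaussian concentration and Jensen's inequality, each of $[\![f-\mu_k]\!]$ and $[\![\mu_n-\mu_k]\!]$ exceeds $\epsilon_0/2$ with probability at most $C\exp(-c(\log N)^{1.04})$. This proves (a).

For (b), condition on $\mathcal F_k$ within $\Omega$. With probability at least $1/2$ we have $|\Gamma(f)|\le C\eta$. The map $\theta\mapsto\Gamma(f+\theta h^\circ)$ has slope between $-C$ and $-c$. By Fubini's theorem, some $|\theta|\le C\eta$ satisfies
$$\mathbb P_k\big(|\Gamma(f+\theta h^\circ)|\le s\big)\ge cs.$$
Also $\|\theta h^\circ\|_k^2\le C\eta^2k\le C(\log N)^{0.95}$. The Cameron–Martin formula and Hölder's inequality give, for $q>1$,
$$cs\le\mathbb P_k(|\Gamma(f)|\le s)^{1-1/q}\exp\big(Cq(\log N)^{0.95}\big).$$
Taking $q=(\log N)^{0.01}$ proves (b). ∎

From now on we work on $\Omega$, outside the exceptional events of Lemmas 1(d) and 5. For $n\ge k$ put
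$$b_n=\arg\min_J\mu_n,\qquad\Gamma_n=\Gamma(\mu_n),\qquad\nu_n(x)=\mathrm{Var}_nf'(x),\qquad p_n=\nu_n(b_n).$$
Regularity gives $a_n\in\{0,b_n\}$ and
$$a_n=0\ \Longrightarrow\ S_n\ge c|\Gamma_n|.\tag{C.2}$$
For $k\le m\le n$ we have $\kappa_0|b_n-b_m|\le|(\mu_n-\mu_m)'(b_m)|$, and $\sqrt{\nu_n}$ is $C$-Lipschitz. So Lemma 1(d) gives
$$|b_n-b_m|\lesssim\sqrt{p_m},\qquad p_n\lesssim p_m.\tag{C.3}$$

### C.2 Refining the Interior Minimum

Let $n_1=\lceil\sqrt N\rceil$. Call a step $n\ge n_1$ *refining* if
$$e_n\le N^{-1/2-2\delta}\qquad\text{and}\qquad\Gamma_n\ge N^{\delta/2}|g_n(0)-g_n(b_n)|.$$
Such a step has almost no chance of moving the recommendation to the endpoint. We show that it is therefore almost optimal for learning $f'(b_n)$.

**Lemma 6.** *If $n\ge k$ and $\Gamma_n\ge0$, then $V_n^*\ge cp_n^2$. If step $n$ is refining, then $p_n\le4e_n$ and, for $0\le\vartheta\le|J|/4$,*
$$p_n+\tfrac12|\nu_n'(b_n)|\,\vartheta\ \le\ |g_n'(b_n)|\,\big(1+C\sqrt{e_n}\log N+N^\delta\vartheta^2\big).\tag{C.4}$$

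*Proof.* Drop the index $n$, and put $\kappa=\mu''(b)$. For any $z$, let $m=\mu+g_z\cdot W$ and $\zeta=g_z'(b)\cdot W/\kappa$. When $|\zeta|\le|J|/4$,
$$m(b)-m(b-\zeta)=\tfrac12\kappa\zeta^2-\tfrac12\zeta^2\,g_z''(b)\cdot W+O\big(|\zeta|^3(1+|W|)\big).$$
The middle term is odd in $W$, and the event $|\zeta|\le|J|/4$ is symmetric. Removing the restriction to this event changes $\mathbb E\zeta^2$ by $O(|g_z'(b)|^3)$. Since $|g_z'(b)|\le\sqrt p$,
$$V(z)\ge(1-C\sqrt p)\,|g_z'(b)|^2/(2\kappa).$$
Let $h=h_{f'(b)}$. Using the derivative observation alone gives
$$|g_z'(b)|^2\ge\frac{h'(z)^2}{1+\nu(z)},\qquad\nu(z)\le2p+C(z-b)^2 .$$
At $z=b$ we have $h'(b)=p$, which proves the first claim.

Now let the step be refining, and let $z$ be the point selected. For $|W|\le\log N$ we have $[\![m-\mu]\!]\le C\sqrt e\log N$ and $m(0)\ge m(b)$. So the minimum of $m$ is attained in $J$, within $C|m'(b)|$ of $b$. Between that point and $b$ we have $m''=\kappa+O(\sqrt e\log N)$. With $U=|g'(b)|$, it follows that
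$$V^*\le(1+C\sqrt e\log N)\,U^2/(2\kappa)+N^{-20}.$$

Compare this with the lower bound at $z=b$, recalling that $p\ge c/N$. We get $U\ge p/2$. Since $U\le\sqrt{pe}$ by (A.2), it follows that $p\le4e$. Comparing at a general $z$ now gives
$$|h'(z)|\le U\,(1+C\sqrt e\log N)\,\big(1+C(z-b)^2\big).$$
In particular $\|h'''\|_\infty\lesssim U$ by Lemma 1(b). Expand $h'$ at $z=b\pm\vartheta$ and use $h''(b)=\nu'(b)/2$ to obtain (C.4). ∎

The next lemma lets us replace the gap by a linear functional.

**Lemma 7.** *W.h.p. on $\Omega$, $p_{n_1}\le N^{-1/3}$.*

*Proof.* Apply Lemma 3 with horizon $n_1$, and put $t=n_1^{-1/2-13\delta}$. We obtain $n\in[n_1/2,n_1)$ with $e_n\lesssim1/n_1$, for which $|x_n-a_n|\le n_1^{-\delta}$ or $\Delta_n(x_n)>t$.

Suppose $a_n=b_n$. Then $V_n^*\ge cp_n^2\ge c/n_1^2$, so (A.5) forces $\Delta_n(x_n)\lesssim r_n(x_n)$. By (A.6), $S_n\lesssim1/n_1$. This rules out $\Delta_n(x_n)>t$, so $x_n\in J$ and $|x_n-b_n|\le CS_n\lesssim1/n_1$. Now (A.6) gives $p_n\lesssim1/n_1$.

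Suppose $a_n=0$. If $x_n\le n_1^{-\delta}$ then $S_n\ge c$, and otherwise $S_n\ge t/\ell$. Together with (C.2), this gives $S_n\ge c\max\{t,|\Gamma_n|\}$. Let $x=b_n+\sqrt t$, so that $\Delta_n(x)\le|\Gamma_n|+Ct$. By (A.7),
$$r_n(x)+r_n(b_n)\lesssim e_n,\qquad\sup r_n\lesssim e_n/t.$$
The first bound, (A.4) and Lemma 1(c) give $\mathrm{Var}_nf[x,b_n]\lesssim e_n/\sqrt t$. The second, with Lemma 1(b), gives $\sup\mathrm{Var}_nf''\lesssim e_n/t$, and so $\mathrm{Var}_n(f'(b_n)-f[x,b_n])\lesssim e_n$. Therefore $p_n\lesssim e_n/\sqrt t\lesssim N^{-3/8+3.25\delta}$.

In both cases (C.3) and $\delta<1/100$ complete the proof. ∎

Define
$$G=f(0)-f(b_{n_1}),\qquad G_n=\mathbb E_nG,\qquad v_n=\mathrm{Var}_nG\qquad(n\ge n_1).$$
Then $\Gamma_n\ge G_n$. Lemma 7, Lemma 1(d), (C.3) and strong convexity on $J$ give
$$0\le\Gamma(f)-G\lesssim N^{-1/3},\qquad\mathrm{sd}_n\big(f(b_n)-f(b_{n_1})\big)\lesssim N^{-1/3}.\tag{C.5}$$

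### C.3 Refinement Reveals Little about the Gap

This is the main step of the proof.

**Lemma 8.** *W.h.p. on $\Omega$, the following holds for every $\tau\in[n_1,N]$. If at most $N^{1/2+3.5\delta}$ of the steps before $\tau$ are not refining, then $v_\tau\ge cN^{-1/2-4\delta}$.*

*Proof.* Let $n_2=\lceil N^{1/2+4\delta}\rceil$. For $\tau\le n_2$ the claim follows from Lemma 1(c), so assume $\tau>n_2$. For $n\ge n_2$ define
$$B_n=\sqrt n\,N^{-\delta},\qquad X_n=\min_{y\in J}\Big[\nu_n(y)+\frac{\mu_n'(y)^2}{B_n}\Big],$$
and let $y_n$ be a minimizer. This is a version of the slope variance $p_n$ that is less sensitive to the motion of $b_n$, and $c/n\le X_n\le p_n$. We show that $1/X_n$ grows by almost $1$ per step. We then show that such growth is possible only for a concentrated design.

*Growth at an arbitrary step.* Put
$$\rho_n=\frac{|g_n'(y_n)|}{X_n},\qquad\beta_n=\frac{|\mu_n'(y_n)|}{B_nX_n}.$$
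Then $\beta_n^2\le1/(B_nX_n)\le CN^{1/2+\delta}$. Bound $X_{n+1}$ by evaluating at $y_n$, using $B_{n+1}\ge B_n$. The tangent inequality for $1/X$ gives
$$\frac1{X_{n+1}}-\frac1{X_n}\ge\rho_n^2\Big(1-\frac{\xi_n^2}{B_n}\Big)-2\beta_n\rho_n\xi_n,$$
where $\xi_n$ is standard normal given $\mathcal F_n$.

Let $\theta=N^{-1/2-2\delta}$. W.h.p. all $|\xi_n|\le\log N$. The maximal inequality for the exponential martingale also gives, w.h.p. for all partial sums,
$$\sum2\beta_n\rho_n\xi_n\le\theta\sum\beta_n^2\rho_n^2+2\theta^{-1}\log^2N.$$
Hence
$$\frac1{X_\tau}\ge\sum_{n=n_2}^{\tau-1}\rho_n^2\Big(1-\frac{\log^2N}{B_n}-\theta\beta_n^2\Big)-2\theta^{-1}\log^2N.\tag{C.6}$$
Every bracket is $1-o(1)$, so every summand is nonnegative.

*Growth at a refining step.* Let $n\in[n_2,\tau)$ be refining. At least $n/2$ earlier steps are refining, so one of them has $e_m\lesssim1/n$. By Lemma 6 and (C.3), $p_n\lesssim1/n$.

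Drop the index $n$, and put $d=b-y$. We have $\kappa_0|d|\le|\mu'(y)|\le\sqrt{Bp}$. Thus $d^2\le n^{-1/2}$, and $y$ is interior to $J$. Both $\nu(y)$ and $\nu(b)$ are at most $p$. Linear interpolation of $f'$ therefore gives, for $x$ between $y$ and $b$,
$$\sqrt{\nu(x)}\le\sqrt p+Cd^2=o(1/B).$$
On that segment, consequently,
$$\nu''(x)=2\,\mathrm{Var}_nf''(x)+2\,\mathrm{Cov}_n(f'(x),f'''(x))\ge2\,\mathrm{Var}_nf''(x)-o(1/B).$$

The first-order condition at $y$ is $\nu'(y)=-2\mu'(y)\mu''(y)/B$, and this has the sign of $d$. Let $w$ be the average of $\mathrm{Var}_nf''$ over the segment. Integrating $\nu''$ from $y$ to $b$, and using $|\mu'(y)|\ge\kappa_0|d|$, gives
$$\tfrac12|\nu'(b)|\ge c\Big(\frac{|\mu'(y)|}B+|d|\Big(w+\frac1B\Big)\Big)\ge c\Big(\beta X+|d|\sqrt{w/B}\Big).$$
On the other hand, (A.2) gives $|g'(b)-g'(y)|\le|d|\sqrt{we}$.

Apply (C.4) with $\vartheta=C_1\sqrt{Be}+N^{-1/4}$, and put
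$$\epsilon_n=C\sqrt e\log N+N^\delta\vartheta^2 .$$
Since $Be\le N^{-3\delta}$, we have $\epsilon_n=o(1)$. For a large enough constant $C_1$, the gain from the term $|d|\sqrt{w/B}$ covers the loss $|d|\sqrt{we}$. Using $p\ge X$, we obtain
$$\rho_n\ge\frac{1+c\beta_nN^{-1/4}}{1+\epsilon_n}.$$
Moreover $\theta\beta_n=o(N^{-1/4})$. So this step's summand in (C.6) is at least $1-2\epsilon_n-B_n^{-1}\log^2N$.

By Lemma 1(a) and Cauchy–Schwarz, $\sum\epsilon_n\lesssim N^{1/2+\delta}$. Also $\sum B_n^{-1}\le2N^{1/2+\delta}$. Substituting in (C.6) gives
$$1/X_\tau\ge\tau-2N^{1/2+4\delta}.\tag{C.7}$$

*A dual certificate.* Let $T(x)=\tanh(2x/\sigma)$ and $u_0=\sigma T/2$. Then $u_0'(0)=1$, and on $[-\ell,\ell]$,
$$u_0^2/\sigma^2+(u_0')^2=T^2/4+(1-T^2)^2\le1-\tfrac34T^2\le1-cx^2.$$
Approximate $u_0$ in $C^3[-\ell,\ell]$ by $\omega$ times an odd polynomial, normalized to have derivative $1$ at $0$. Call the result $u\in\mathcal H$. The function $u^2/\sigma^2+(u')^2$ is even, equals $1$ at $0$, and is $C^2$-close to the one above. So it is at most $1-cx^2$, with a smaller $c$.

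Put $y=y_\tau$. Using $u(\cdot-y)$ in (A.1) gives
$$\frac1{X_\tau}\le\frac1{\nu_\tau(y)}\le\|u(\cdot-y)\|_\tau^2\le C+\tau-c\sum_{i\le\tau}(z_i-y)^2.$$
With (C.7), this shows that
$$\sum_{i\le\tau}(z_i-y)^2\le CN^{1/2+4\delta}.$$
Finally, $h(x)=(x-y)^2\omega(x)$ satisfies $h(0)-h(b_{n_1})\ge c$ and $|L_zh|\le C|z-y|$. Hence $\|h\|_\tau^2\le CN^{1/2+4\delta}$, and (A.1) gives the lemma. ∎

### C.4 The Regret Bound

*Proof of Theorem 1.* Set
$$s_1=N^{-1/4-\delta/2},\qquad s_2=N^{-1/4-2.5\delta},\qquad s_3=N^{-1/4-3.5\delta}.$$
All three exceed $N^{-1/3}$ by a positive power of $N$. Let $\mathcal E$ be the event that $\Omega$ occurs, that $|G|\le s_3$, and that
$$G_n\ge s_2\quad\text{whenever }n_1\le n\le N\text{ and }s_2^2\le v_n\le s_1^2 .$$

*The probability of $\mathcal E$.* Given $\mathcal F_{n_1}$, the sequence $G_{n_1},\dots,G_N,G$ has conditionally Gaussian increments. Their variances are predictable and sum to $T=v_{n_1}\ge cN^{-1/2}$. Joining successive terms by independent Brownian bridges yields a Brownian motion of duration $T$. Let $Y(v)$ be its position when time $v$ remains, so that $Y(v_n)=G_n$ and $Y(0)=G$.

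Given $\mathcal F_{n_1}$ and $G$, the process $Y$ is a Brownian bridge. On an enlarged probability space we may therefore write
$$Y(v)=G+\mathsf B(v)+\frac vT\big(G_{n_1}-G-\mathsf B(T)\big),$$
where $\mathsf B$ is a Brownian motion independent of $\mathcal F_{n_1}$ and $G$. W.h.p. the coefficient of $v$ has absolute value $\lesssim T^{-1/2}$, and hence at most $1/s_1$.

The event
$$\mathsf B(v)\ge2s_2+v/s_1\qquad\text{for all }v\in[s_2^2,s_1^2]$$
has probability at least $cs_2/s_1$. Indeed, $\mathsf B(s_2^2)\ge4s_2$ with constant probability. A Brownian motion started at $s_2$ with drift $-1/s_1$ stays positive for time $s_1^2$ with probability at least $cs_2/s_1$. Combining this with Lemma 5(b) and (C.5), we get
$$\mathbb P(\mathcal E)\gtrsim s_3s_2/s_1.\tag{C.8}$$

*On $\mathcal E$, w.h.p. $v_N\ge s_2^2$.* Suppose not, and let $\tau\le N$ be the first time that $v_\tau<s_2^2$. We count the steps before $\tau$ that are not refining. There are $n_1$ initial steps. By Lemma 1(a), there are $\lesssim N^{1/2+2\delta}$ steps with $e_n>N^{-1/2-2\delta}$.

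Consider any other step, and put
$$\gamma_n=|g_n(0)-g_n(b_{n_1})|,\qquad\tilde\gamma_n=|g_n(0)-g_n(b_n)|.$$
By (C.5) and (A.2),
$$\mathrm{Var}_n(f(0)-f(b_n))=(1+o(1))v_n,\qquad|\gamma_n-\tilde\gamma_n|\le N^{-7/12}.$$

If $v_n\le s_1^2$, then $\Gamma_n\ge G_n\ge s_2$, while $\tilde\gamma_n\le2s_1\sqrt{e_n}\le N^{-1/2}$. So the step is refining.

If $v_n>s_1^2$, then $e_n\le N^{-\delta}v_n$. Let $\bar x$ be the member of $\{0,b_n\}$ other than $a_n$. By (A.4), $r_n(\bar x)\ge cv_n$. By (A.5) and (A.6), $\psi(cv_n,|\Gamma_n|)\lesssim e_n$, which forces $|\Gamma_n|\ge v_n$. If $\Gamma_n$ were negative, (C.2) and (A.7) would give $r_n(\bar x)\lesssim e_n$, a contradiction. Hence $\Gamma_n\ge v_n$.

Such a step is therefore refining unless $\tilde\gamma_n>N^{-\delta/2}v_n$. In that case $\gamma_n\ge N^{-\delta}v_n$. Since $v_{n+1}=v_n-\gamma_n^2$, the step raises $1/v_n$ by at least $N^{-2\delta}$. While $v_n>s_1^2$, this can happen at most $N^{1/2+3\delta}+1$ times.

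The hypothesis of Lemma 8 is thus satisfied. It gives $v_\tau\ge cN^{-1/2-4\delta}>s_2^2$, a contradiction.

*The cost of the remaining uncertainty.* Let $\mathcal D\in\mathcal F_N$ be the event that $\Omega$ occurs, $\mu_N$ is regular, $v_N\ge s_2^2$, and $|G_N|\le2\sqrt{v_N}\log N$. W.h.p. $|G-G_N|\le\sqrt{v_N}\log N$. So (C.8) and the preceding argument give
$$\mathbb P(\mathcal D,\ |G|\le s_3)\gtrsim s_3s_2/s_1.$$
On $\mathcal D$, the posterior density of $G$ varies by a factor $1+o(1)$ over $[-2s_3,2s_3]$. Each of $[s_3,2s_3]$ and $[-2s_3,-s_3]$ therefore has posterior probability at least a quarter of that of $[-s_3,s_3]$.

If $a_N=0$ and $G\ge s_3$, the regret is at least $s_3$. If $a_N=b_N$ and $G\le-s_3$, the regret is at least $-\Gamma(f)$, which by (C.5) is w.h.p. at least $s_3/2$. Since $a_N$ is $\mathcal F_N$-measurable,
$$\mathrm{Reg}_N(\text{d-KG})\gtrsim s_3^2s_2/s_1=N^{-1/2-9\delta}.$$
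As $\delta$ is arbitrary, this proves the lower bound. The bound on the ratio follows from Proposition 1. ∎
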